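\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sym}{sym}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\title{The Penalty Threshold for Factor Agreement under Random Observation Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A low-rank positive semidefinite (PSD) model can be fitted by alternating least squares if its factor is duplicated and the difference of the copies is penalized. We determine how large the penalty must be for every critical point to have equal factors, when the diagonal and a random set of other entries are observed. Let $\mu$ be the negative part of the smallest eigenvalue of the $n\times n$ matrix of observed entries, and let $\rho$ be its largest row norm. With high probability, simultaneously for all symmetric targets and all factor widths $r$, the threshold lies between $\mu/2$ and $\mu/2+C\sqrt r\,\rho\log^{9/2}n$. No initialization, incoherence condition or regularizer is involved. In sparse masks, positive definite targets attain the remainder up to logarithmic factors, for widths from $\log^6n$ to the mean degree $d$. For normalized kernels a penalty of order $\sqrt{rd}$ suffices up to logarithms, and order $\sqrt d$ can be necessary. With this penalty, alternating least squares converges to equal factors from every start. From almost every start its limit approximates the whole kernel almost as well as the best rank-$r$ matrix. The proof uses a norm inequality for masked low-rank matrices that remains valid when the matrix is chosen after the mask.
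\end{abstract}

\section{Introduction}
Kernels and similarity matrices are often too large to evaluate in full. A common remedy is to sample some entries and fit a product $UU^\top$ with few columns. For a symmetric target $A$ and a symmetric binary mask $W$, the objective is
\begin{equation}\label{eq:phi}
 \Phi(U)=\tfrac12\|W\odot(UU^\top-A)\|_F^2,\qquad U\in\mathbb R^{n\times r}.
\end{equation}
Duplicating the factor gives
\begin{equation}\label{eq:split}
 F_\gamma(X,Y)=\tfrac12\|W\odot(XY^\top-A)\|_F^2+\tfrac\gamma2\|X-Y\|_F^2 .
\end{equation}
Minimizing over either factor then requires only one small linear system per row. The difficulty is the choice of $\gamma$. A small penalty can leave critical points with $X\ne Y$. A large one ties each update to the previous factor and slows the iteration.

Hu~\cite{hu} settled this choice for full observations: all critical factors agree exactly when $2\gamma\ge-\lambda_{\min}(A)$. Any positive penalty therefore works for a PSD target. The same paper shows that this guarantee is lost on every mask that is not a disjoint union of full principal blocks. The cause is a family of critical pairs $(P,-P)$, present exactly when $2\gamma<-\lambda_{\min}(W\odot A)$. That test is only necessary for agreement, and~\cite{hu} leaves the other unequal critical points unresolved. Its sufficient bound covers one sublevel set and grows with the total number of observations.

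We close this gap for random masks, the sampling model of the digit-kernel experiments in~\cite{hu}. Theorem~\ref{thm:main} shows that the opposite-factor test gives the true threshold up to an additive term. Apart from logarithms, that term is $\sqrt r$ times the largest observed row norm. One event for the mask covers every target, including targets designed with knowledge of the mask. Theorem~\ref{thm:lower} shows that the additive term has the right order. It exhibits a second obstruction, which grows with the width and persists when $W\odot A$ is positive definite.

For a normalized kernel with about $d$ observations per row, the required penalty is at most about $\sqrt{rd}$ (Corollary~\ref{cor:kernel}). A kernel eigenvalue of order $n$ produces curvature of order $d$ in the loss. Thus the full-observation theorem survives in an asymptotic form: once $d/r$ exceeds a power of $\log n$, a vanishing fraction of that curvature enforces agreement. Theorem~\ref{thm:als} turns this into a guarantee for alternating least squares.

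The main obstacle is that critical factors depend on the mask and can have very uneven rows. Section~\ref{sec:mask} develops estimates that hold for all low-rank matrices. Section~\ref{sec:rows} uses them to compare any critical pair with the fully observed problem after few rows are deleted. Section~\ref{sec:stability} obtains exact agreement from this approximate comparison.

\section{Related Work}

\paragraph{Penalties that enforce agreement.}
Zhu et al.~\cite{zhu} prove agreement for symmetric nonnegative factorization under a penalty that depends on the initial residual. Hu and Kwok~\cite{hukwok} use the splitting for low-rank matrix learning. Yang et al.~\cite{yang} give finite-penalty conditions for a broader regularized model, and a sharp cutoff is known for a metric-learning model~\cite{metric}. The closest work is~\cite{hu}. We take from it the opposite-factor threshold, Gram balance and the convergence theorem for a fixed penalty. We also use the pointwise spectral criterion recorded there, which is due to earlier work of Hu et al. Our contribution is to bound the eigenvalue in that criterion at all critical pairs in terms of the input alone.

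\paragraph{Nonconvex matrix completion.}
Ge et al.~\cite{ge} exclude spurious local minima for incoherent low-rank targets. Chen and Li~\cite{chenli} bound the error of local minima for an arbitrary fixed PSD target. Both add a regularizer that controls the factor rows. Ma and Fattahi~\cite{mafattahi} dispense with it by following gradient descent from a small start. An exact penalty must account for every critical point of the unmodified objective, so neither device is available here. Our approximation bound also needs no regularizer. Unlike these results, it does not give exact recovery of low-rank targets.

\paragraph{Uniform estimates for sampled matrices.}
For a fixed matrix, the spectral norm of the sampling error is governed by row and column norms~\cite{seginer,tropp}. Theorem~\ref{thm:uniform} is a version that is uniform over a rank constraint. Counting sign patterns of low-rank matrices by Warren's theorem~\cite{warren} follows Srebro et al.~\cite{saj}. The passage from rectangle sums to a spectral norm is due to Bollob\'as and Nikiforov~\cite{bn}. Lemma~\ref{lem:lower} is a form of the max-norm bounds of Foygel and Srebro~\cite{foygel}, made uniform over submatrices. Deleting exceptional rows is familiar from sparse random graphs~\cite{feige}. We count those rows using ridge leverage scores~\cite{alaoui}.

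\section{Model and Penalty Threshold}
\label{sec:model}
Let $n\ge3$, $1/n\le p\le1$, $d=np$ and $\ell=\log n$. The \emph{random mask} is symmetric, has $w_{ii}=1$, and has independent Bernoulli$(p)$ entries above the diagonal. We write $E=W-p\one\one^\top$ and $\sym Z=(Z+Z^\top)/2$. The symbols $\|\cdot\|$ and $|\cdot|$ denote the spectral norm and the Euclidean norm, and $x_i$ is row $i$ of $X$ written as a column. The letters $c,C$ denote positive absolute constants that may change between occurrences.

For a symmetric target $A$ put
\[
 M=W\odot A,\qquad \mu=\max\{0,-\lambda_{\min}(M)\},\qquad
 \rho=\max_i\Big(\sum_jw_{ij}a_{ij}^2\Big)^{1/2}.
\]
The \emph{agreement threshold} $\gamma_r(W,A)$ is the supremum of the penalties $\gamma>0$ for which \eqref{eq:split} has a critical point of width $r$ with $X\ne Y$. It is zero if there is no such penalty. Saddle points are included.

\begin{theorem}[The threshold under a random mask]\label{thm:main}
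With probability at least $1-n^{-5}$, for every symmetric $A$ and every $r\ge1$,
\begin{equation}\label{eq:main}
 \frac\mu2\ \le\ \gamma_r(W,A)\ \le\ \frac\mu2+C\sqrt r\,\rho\,\ell^{9/2}.
\end{equation}
\end{theorem}
The left inequality holds for every mask. It is the result of~\cite{hu} that a nonzero critical pair $(P,-P)$ exists if and only if $\lambda_{\min}(M)+2\gamma<0$. The right inequality is proved in Sections~\ref{sec:mask}--\ref{sec:stability}.

\begin{theorem}[The remainder is attained]\label{thm:lower}
Let $n$ be sufficiently large, $p\le c$ and $\ell^6\le r\le d$. With probability at least $1-n^{-2}$ there is a target $A=W\odot A\succ0$, hence with $\mu=0$, for which
\[
 \gamma_r(W,A)\ge c\sqrt r\,\rho\,\ell^{-5/2}.
\]
\end{theorem}
Appendix~\ref{app:lower} gives the construction. We call $A$ a \emph{normalized kernel} if $A\succeq0$ and $a_{ii}\le1$ for all $i$.

\begin{corollary}[One penalty for all normalized kernels]\label{cor:kernel}
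Let $n$ be sufficiently large, $d\ge\ell$ and $p\le1/2$. With probability at least $1-n^{-2}$, for every $r\ge1$,
\[
 c\sqrt d\ \le\ \sup_A\gamma_r(W,A)\ \le\ C\sqrt{rd}\,\ell^{9/2},
\]
where the supremum is over normalized kernels. The upper bound also holds for $p>1/2$.
\end{corollary}
\begin{proof}
Let $d_{\max}$ be the largest row sum of $W$. For $d\ge\ell$, the Chernoff bound and~\cite[Theorem~5.2]{lei} give, with probability at least $1-n^{-3}$,
\begin{equation}\label{eq:graph}
 d_{\max}\le Cd,\qquad \|E\|\le C\sqrt d .
\end{equation}
Then $\rho\le C\sqrt d$. The Schur product theorem, applied to $\|E\|I\pm E$ and $A$, gives
\begin{equation}\label{eq:schur}
 \|M-pA\|=\|E\odot A\|\le\|E\| .
\end{equation}
Hence $\mu\le C\sqrt d$, and Theorem~\ref{thm:main} gives the upper bound.

For the lower bound take $A=\one\one^\top$, so that $M=W$. The matrix $E_0=E-(1-p)I$ has trace zero and norm at most $C\sqrt d$. With probability $1-e^{-cnd}$ there are at least $nd/4$ observed pairs, and then $\|E_0\|_F^2\ge nd/8$. The absolute eigenvalues of $E_0$ thus sum to at least $cn\sqrt d$, and the negative ones contribute half. Its second smallest eigenvalue is therefore at most $-c\sqrt d$. Interlacing for the rank-one term $p\one\one^\top$ gives $\lambda_{\min}(W)\le1-c\sqrt d$.
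\end{proof}

\paragraph{Comparison with a sublevel bound.}
For \eqref{eq:split}, the a priori condition in~\cite{hu} reads $2\gamma>\|W\odot(X_0X_0^\top-A)\|_F$. From a small start $X_0$ this is close to $\|M\|_F$, which has order $\sqrt{nd}$ when the entries of $A$ have order one. The excess has a cost. An exact block update multiplies the Frobenius norm of a factor by at most $1+\|M\|/\gamma$; see \eqref{eq:update}. Since $\|M\|\le Cd$, that penalty forces order $\sqrt{n/d}$ updates merely to double the norm. The penalty in Corollary~\ref{cor:kernel} is $o(d)$ when $r\ell^9=o(d)$.

\subsection{Three consequences of criticality}
At a pair $(X,Y)$ put
\[
 Z=XY^\top,\quad N=W\odot Z,\quad G=N-M,\quad U=\tfrac12(X+Y),\quad V=\tfrac12(X-Y).
\]
Then $\sym Z=UU^\top-VV^\top$. The pair is critical when
\begin{equation}\label{eq:critical}
 GY+\gamma(X-Y)=0,\qquad G^\top X-\gamma(X-Y)=0 .
\end{equation}

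\begin{lemma}[Balance, row bounds and the spectral test]\label{lem:basic}
For any symmetric binary mask and $\gamma>0$, every critical pair has the following properties.
\begin{enumerate}
\item[(a)] $X^\top X=Y^\top Y$.
\item[(b)] Every row and column of $N$ and of $G$ has norm at most $2\rho$, and $|v_i|^2\le\rho^2/(8\gamma)$.
\item[(c)] If $\lambda_{\max}(\sym G)<2\gamma$, then $X=Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (c) are in~\cite{hu}; we repeat the short arguments. The two equations express $X^\top GY$ as $-\gamma X^\top(X-Y)$ and as $\gamma(X-Y)^\top Y$. This gives (a).

Pair row $i$ of the first equation with $x_i$, pair row $i$ of the second with $y_i$, and add. Completing squares gives
\[
 \sum_jw_{ij}\big[(z_{ij}-a_{ij}/2)^2+(z_{ji}-a_{ij}/2)^2\big]+4\gamma|v_i|^2
 =\tfrac12\sum_jw_{ij}a_{ij}^2\le\tfrac12\rho^2 .
\]
Rows and columns of $N-M/2$ thus have norm at most $\rho/\sqrt2$, and (b) follows.

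Let $K=VU^\top-UV^\top$. Subtracting the equations gives $2\gamma V=(\sym G)V-(W\odot K)U$. Its inner product with $V$ is
\[
 2\gamma\|V\|_F^2=\langle V,(\sym G)V\rangle-\tfrac12\|W\odot K\|_F^2 ,
\]
which proves (c).
\end{proof}
By (b), the absolute row and column sums of $G$ are at most $2\rho\sqrt{d_{\max}}$. Hence $\gamma_r(W,A)\le\rho\sqrt{d_{\max}}$ for every mask and width. Appending zero columns shows that $\gamma_r$ is nondecreasing in $r$. For $r,d\ge\ell^6$ and $p\le c$, the worst value of $(\gamma_r-\mu/2)/\rho$ is therefore $\sqrt{\min(r,d)}$ up to powers of $\ell$.

\section{Masked Low-Rank Matrices without Incoherence}
\label{sec:mask}
For $\cR\subseteq[n]^2$ let $w(\cR)=\sum_{(i,j)\in\cR}w_{ij}$. For nonempty $\cI,\cJ\subseteq[n]$, a \emph{rank-$k$ pattern on $\cI\times\cJ$} is a set $\{(i,j)\in\cI\times\cJ:h_{ij}>0\}$, where $H$ is a real matrix of rank at most $k$. The next lemma is the only use of randomness in Theorem~\ref{thm:main}.

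\begin{lemma}[Sampling of low-rank patterns]\label{lem:pattern}
With probability at least $1-n^{-5}$, for all $k\ge1$ and all $\cI,\cJ$, every rank-$k$ pattern $\cR$ on $\cI\times\cJ$ satisfies
\begin{equation}\label{eq:D}
 \Big|\sqrt{w(\cR)}-\sqrt{p|\cR|}\Big|\le5\sqrt{ks\ell},\qquad s=|\cI|+|\cJ| .
\end{equation}
\end{lemma}
\begin{proof}
Warren's bound states that $m$ polynomials of degree at most $D$ in $q\le m$ real variables have at most $(8eDm/q)^q$ sign patterns in $\{-1,0,1\}^m$~\cite{warren,saj}. For $q>m$ there are at most $3^q$. The entries of a rank-$k$ matrix on $\cI\times\cJ$ are at most $n^2$ quadratic polynomials in $ks$ variables. This gives at most $(16en^2)^{ks}\le n^{6ks}$ patterns. There are at most $n^{2s}$ choices of $(\cI,\cJ)$, and so at most $n^{8ks}$ patterns for given $k,s$.

For a binomial variable $\xi$ with mean $m$, the Chernoff exponent at $x$ is at least $x\log(x/m)-x+m\ge(\sqrt x-\sqrt m)^2$. Thus $|\sqrt\xi-\sqrt m|>t$ has probability at most $2e^{-t^2}$. Apply this with $t^2=12ks\ell$ to the parts of $\cR$ above and below the diagonal. The corresponding deviation for the diagonal part is at most $\sqrt s$. By the triangle inequality in $\mathbb R^3$, the left side of \eqref{eq:D} is at most $\sqrt{2t^2+s}\le5\sqrt{ks\ell}$. The total failure probability is at most $\sum_{k\ge1,s\ge2}4n^{-4ks}\le n^{-5}$.
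\end{proof}

We assume \eqref{eq:D} through the end of Section~\ref{sec:stability}. It implies
\begin{gather}
 \big|w(\cR)-p|\cR|\big|\le C\sqrt{ks\ell}\,\sqrt{w(\cR)+p|\cR|},\label{eq:D1}\\
 w(\cR)\le2p|\cR|+50ks\ell,\qquad p|\cR|\le2w(\cR)+50ks\ell.\label{eq:D2}
\end{gather}
We also use the following fact~\cite{bn}, valid for every $n\times n$ matrix:
\begin{equation}\label{eq:rect}
 \|H\|\le4\ell\max_{\cI,\cJ}\frac{|\one_\cI^\top H\one_\cJ|}{\sqrt{|\cI||\cJ|}} .
\end{equation}
To verify it, sort a nonnegative vector $x$ in decreasing order, set $x_{n+1}=0$, and write $x=\sum_k(x_k-x_{k+1})\one_{[k]}$. Then
\[
 \sum_k(x_k-x_{k+1})\sqrt k=\sum_kx_k(\sqrt k-\sqrt{k-1})\le|x|\sqrt{1+\ell}.
\]
Splitting both test vectors into positive and negative parts gives the factor $2(1+\ell)\le4\ell$.

\begin{theorem}[A norm bound uniform over the rank constraint]\label{thm:uniform}
Every $n\times n$ matrix $Z$ of rank at most $r$ satisfies
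\[
 \|W\odot Z-pZ\|\le C\sqrt r\,\ell^2\,\sigma(Z),\qquad
 \sigma(Z)^2=\max_i\sum_j(w_{ij}+p)(z_{ij}^2+z_{ji}^2).
\]
\end{theorem}
\begin{proof}
Scale so that $\sigma(Z)=1$. Then $|z_{ij}|\le p^{-1/2}\le n$. Fix $\cI,\cJ$, and let $a\le b$ be their sizes in increasing order. The set $\cR_t=\{(i,j)\in\cI\times\cJ:z_{ij}>t\}$ is a rank-$(r+1)$ pattern. Put $m(t)=w(\cR_t)+p|\cR_t|$. Summing over the smaller of the two index sets gives $\int_0^\infty2t\,m(t)\,dt\le a$. Moreover,
\[
 \sum_{\cI\times\cJ}(w_{ij}-p)\max(z_{ij},0)=\int_0^n\big(w(\cR_t)-p|\cR_t|\big)\,dt .
\]
The interval $[0,1/n]$ contributes at most $ab/n\le\sqrt{ab}$ in absolute value. By \eqref{eq:D1} and Cauchy--Schwarz, the rest contributes at most
\[
 C\sqrt{rb\ell}\Big(\int_{1/n}^nt\,m(t)\,dt\Big)^{1/2}\Big(\int_{1/n}^n\frac{dt}t\Big)^{1/2}
 \le C\ell\sqrt{rab}.
\]
Apply the same estimate to $-Z$ and use \eqref{eq:rect}.
\end{proof}

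Criticality controls only the observed part of $\sigma(Z)$. The next lemma will bound the unobserved part for most rows. It has no dependence on the dimension of the vectors, which is needed to obtain $\sqrt r$ in \eqref{eq:main}.

\begin{lemma}[Unobserved inner products]\label{lem:lower}
Let $a_i$, $i\in\cI$, and $b_j$, $j\in\cJ$, be Euclidean vectors of norm at most one. Then
\[
 p\sum_{\cI\times\cJ}\langle a_i,b_j\rangle^2
 \le18\sum_{\cI\times\cJ}w_{ij}\langle a_i,b_j\rangle^2+C\ell^3(|\cI|+|\cJ|).
\]
\end{lemma}
\begin{proof}
Write $h_{ij}=\langle a_i,b_j\rangle$ and $s=|\cI|+|\cJ|$. For $0<t\le1$, the Johnson--Lindenstrauss lemma~\cite{jl} gives a matrix $\widehat H$ of rank at most $C\ell/t^2$ with $|\widehat h_{ij}-h_{ij}|\le t/3$ for all $i,j$. The pattern $\{\widehat h>2t/3\}$ contains $\{h>t\}$ and is contained in $\{h>t/3\}$. Applying \eqref{eq:D2} to both signs gives
\[
 p\,\big|\{|h|>t\}\big|\le2\,w(\{|h|>t/3\})+Cs\ell^2/t^2 .
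\]
Multiply by $2t$ and integrate over $[1/n,1]$. The omitted interval contributes at most one to the left side.
\end{proof}

For $B\subseteq[n]$, let $\Pi$ be the diagonal projector that sets the coordinates in $B$ to zero, and let $X_B$ consist of the rows of $X$ in $B$.

\begin{lemma}[Cost of deleting rows]\label{lem:delete}
If $H$ is supported on the mask and its rows and columns have norm at most $\beta$, then
\[
 \|H-\Pi H\Pi\|\le C\beta\ell\sqrt{p|B|+\ell}.
\]
\end{lemma}
\begin{proof}
Let $\cI\subseteq B$ and $\cJ\subseteq[n]$, with sizes $a\le b$ in increasing order. A rectangle is a rank-one pattern, so $w(\cI\times\cJ)\le(2p|B|+100\ell)b$. The squared entries of $H$ on it sum to at most $a\beta^2$. Cauchy--Schwarz and \eqref{eq:rect} now bound $\|(I-\Pi)H\|$. The same argument applies to $H^\top$, and $H-\Pi H\Pi=(I-\Pi)H+\Pi H(I-\Pi)$.
\end{proof}

\section{Critical Pairs outside a Small Set of Rows}
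\label{sec:rows}
A row of $XY^\top$ can be small on its observed entries and large elsewhere. We show that the fraction of such rows is at most about $r/d$, and that they carry little of either Gram matrix.

\begin{proposition}[Exceptional rows]\label{prop:rows}
There is an absolute constant $C_1\ge1$ with the following property. Let $\rho>0$ and $\varepsilon=C_1\sqrt r\,\rho\,\ell^{7/2}$. Every critical pair with $\gamma\ge\sqrt r\,\rho\,\ell^{7/2}$ has a set $B$ with $p|B|\le Cr\ell^3$ such that
\begin{gather}
 \|N-p\Pi Z\Pi\|\le\varepsilon,\qquad \|G-\Pi(pZ-M)\Pi\|\le\varepsilon,\label{eq:rows1}\\
 p\|X_B\|^2\le\varepsilon,\qquad p\|Y_B\|^2\le\varepsilon.\label{eq:rows2}
\end{gather}
\end{proposition}
\begin{proof}
Multiplying $A,\gamma$ by $t>0$ and the factors by $\sqrt t$ preserves criticality, so take $\rho=1$. The diagonal is observed and $\gamma\ge1$. Lemma~\ref{lem:basic}(b) gives $|v_i|^2\le1/8$ and $|u_i|^2=z_{ii}+|v_i|^2\le17/8$. Hence $|x_i|,|y_i|\le2$.

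\emph{Counting the rows.}
Let $\tau=C_2\ell^3$, with $C_2$ a large constant, and set
\[
 B_1=\Big\{i:\ p\sum_jz_{ij}^2>4\tau\Big\},\qquad K=pY^\top Y+\tau I .
\]
For $i\in B_1$ put $\alpha_i^2=x_i^\top Kx_i=p\sum_jz_{ij}^2+\tau|x_i|^2$. Then $4\tau<\alpha_i^2\le2p\sum_jz_{ij}^2$. Define $a_i=K^{1/2}x_i/\alpha_i$ and $b_j=K^{-1/2}y_j$. These vectors satisfy $|a_i|=1$ and $\langle a_i,b_j\rangle=z_{ij}/\alpha_i$. Consequently,
\[
 p\sum_j\langle a_i,b_j\rangle^2\ge\frac12,\qquad
 \sum_jw_{ij}\langle a_i,b_j\rangle^2\le\frac1\tau,\qquad
 |b_j|^2\le\frac4\tau,\qquad \sum_j|b_j|^2\le\frac rp .
\]
For $k\ge0$ let $\beta_k=2^{2-k}/\tau$ and $\cJ_k=\{j:\beta_k/2<|b_j|^2\le\beta_k\}$. Apply Lemma~\ref{lem:lower} on $B_1\times\cJ_k$ to $a_i$ and $b_j/\sqrt{\beta_k}$. Multiplying by $\beta_k$ and summing over $k$ gives
\[
 \frac{|B_1|}2\le\frac{18|B_1|}\tau+C\ell^3\Big(\frac{8|B_1|}\tau+\frac{2r}p\Big).
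\]
For large $C_2$ this forces $p|B_1|\le Cr\ell^3$. Define $B_2$ in the same way from the columns of $Z$, and take $B=B_1\cup B_2$.

\emph{The remaining block.}
By construction, $\sigma(\Pi Z\Pi)^2\le8+8\tau$. Theorem~\ref{thm:uniform} gives $\|\Pi(N-pZ)\Pi\|\le C\sqrt r\,\ell^{7/2}$. Lemma~\ref{lem:delete} bounds both $\|N-\Pi N\Pi\|$ and $\|G-\Pi G\Pi\|$ by $C\sqrt r\,\ell^{5/2}$. Since $G=N-M$, this proves \eqref{eq:rows1}.

\emph{The deleted factors.}
Apply Lemma~\ref{lem:lower} on $B\times B$ to $x_i/2$ and $y_j/2$. It gives $p\|Z_{BB}\|_F^2\le C\ell^3|B|$, and so $p\|Z_{BB}\|\le C\sqrt r\,\ell^3$. Also $p\|V_B\|_F^2\le p|B|/(8\gamma)\le C\sqrt r$. The identity $U_BU_B^\top=\sym Z_{BB}+V_BV_B^\top$ then bounds $p\|U_B\|^2$ by $C\sqrt r\,\ell^3$. This proves \eqref{eq:rows2}.
\end{proof}

\section{From Approximate Criticality to Exact Agreement}
\label{sec:stability}
After the deletion, the factors nearly solve the equations of a fully observed problem. A perturbation bound for $X-Y$ would give only approximate agreement. We instead bound the top eigenvalue of the residual matrix, and then apply the exact test in Lemma~\ref{lem:basic}(c) to the original pair. The error must be nearly independent of $\|M\|$, which can be much larger than $\gamma$.

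\begin{lemma}[Stability under full observation]\label{lem:stable}
Let $M$ be any symmetric matrix with $M\succeq-\mu I$, where $\mu\ge0$, and let $\gamma\ge\varepsilon>0$. Put
\[
 e_X=(XY^\top-M)Y+\gamma(X-Y),\qquad e_Y=(YX^\top-M)X-\gamma(X-Y).
\]
Suppose that $\|X^\top X-Y^\top Y\|\le\varepsilon$ and that, for all $q\in\mathbb R^r$,
\begin{equation}\label{eq:resid}
 |e_Xq|\le\varepsilon\big(|Yq|+\sqrt\varepsilon|q|\big),\qquad
 |e_Yq|\le\varepsilon\big(|Xq|+\sqrt\varepsilon|q|\big).
\end{equation}
Then, with $H=M+(\mu+2\varepsilon)I$,
\[
 \lambda_{\max}\big(\sym(XY^\top)-M\big)\le\mu+\big(20+3\log(\|H\|/\varepsilon)\big)\varepsilon .
\]
\end{lemma}
\begin{proof}
\emph{Balancing.}
Put $K_X=X^\top X+\gamma I$ and $K_Y=Y^\top Y+\gamma I$. Then
\[
 e_X=XK_Y-(M+\gamma I)Y,\qquad e_Y=YK_X-(M+\gamma I)X .
\]
The matrix $\Theta=K_X^{-1/2}(K_X^{1/2}K_YK_X^{1/2})^{1/2}K_X^{-1/2}$ is positive definite and solves $\Theta K_X\Theta=K_Y$. If $\Theta q=\theta q$, then $\theta^2=q^\top K_Yq/q^\top K_Xq$. Hence $|\theta^{\pm2}-1|\le\varepsilon/\gamma$, and
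\[
 \|\Theta^{\pm1}-I\|\le\varepsilon/\gamma\le1 .
\]
Set $X_1=X\Theta^{1/2}$, $Y_1=Y\Theta^{-1/2}$ and $U_1=(X_1+Y_1)/2$. The product is unchanged, so $\sym(XY^\top)\preceq U_1U_1^\top$. Define
\[
 \Lambda=\Theta^{1/2}K_X\Theta^{1/2}=\Theta^{-1/2}K_Y\Theta^{-1/2},\qquad
 \Sigma=\Lambda+(\mu+2\varepsilon-\gamma)I .
\]
Since $\Lambda=X_1^\top X_1+\gamma\Theta=Y_1^\top Y_1+\gamma\Theta^{-1}$,
\begin{equation}\label{eq:Sigma}
 \Sigma\succeq X_1^\top X_1+\varepsilon I,\qquad \Sigma\succeq Y_1^\top Y_1+\varepsilon I .
\end{equation}
The residuals become $e_X\Theta^{-1/2}=X_1\Lambda-(M+\gamma I)Y_1$ and $e_Y\Theta^{1/2}=Y_1\Lambda-(M+\gamma I)X_1$. Their average is $U_1\Sigma-HU_1$. Put $Q=U_1\Sigma^{-1/2}$ and $R=HQ-Q\Sigma$. By \eqref{eq:resid} and \eqref{eq:Sigma},
\[
 \|Q\|\le1,\qquad \|R\|\le(1+\sqrt2)\varepsilon\le3\varepsilon .
\]

\emph{Comparing square roots.}
The matrix $D=H^{1/2}Q-Q\Sigma^{1/2}$ solves $H^{1/2}D+D\Sigma^{1/2}=R$. Therefore $D=\int_0^\infty e^{-tH^{1/2}}Re^{-t\Sigma^{1/2}}dt$, and
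\[
 \|H^{1/2}D\|\le3\varepsilon\int_0^\infty\min\big(\|H\|^{1/2},t^{-1}\big)e^{-t\sqrt\varepsilon}\,dt
 \le3\varepsilon\big(2+\tfrac12\log(\|H\|/\varepsilon)\big).
\]
The last step splits the integral at $\|H\|^{-1/2}$ and $\varepsilon^{-1/2}$. It follows that
\[
 \|DU_1^\top\|\le\|D\Sigma^{1/2}\|\le\|R\|+\|H^{1/2}D\|
 \le3\varepsilon\big(3+\tfrac12\log(\|H\|/\varepsilon)\big).
\]
Finally, $H^{1/2}Q=U_1+D$ and $\|Q\|\le1$ give
\[
 H\succeq(U_1+D)(U_1+D)^\top\succeq U_1U_1^\top-2\|DU_1^\top\|I .
\]
Combine this with $\sym(XY^\top)\preceq U_1U_1^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\rho=0$, Lemma~\ref{lem:basic}(b) gives $X=Y$. Otherwise take $\varepsilon$ from Proposition~\ref{prop:rows} and consider a critical pair with $\gamma\ge\varepsilon$. Set
\[
 \widetilde X=\sqrt p\,\Pi X,\quad \widetilde Y=\sqrt p\,\Pi Y,\quad
 \widetilde M=\Pi M\Pi,\quad \widetilde G=\widetilde X\widetilde Y^\top-\widetilde M .
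\]
Then $\widetilde M\succeq-\mu I$, and $\|\widetilde G-G\|\le\varepsilon$ by \eqref{eq:rows1}. Gram balance gives
\[
 \widetilde X^\top\widetilde X-\widetilde Y^\top\widetilde Y=p(Y_B^\top Y_B-X_B^\top X_B),
\]
which has norm at most $\varepsilon$ by \eqref{eq:rows2}. Since $\widetilde G=\Pi\widetilde G\Pi$, equation \eqref{eq:critical} gives
\[
 \widetilde G\widetilde Y+\gamma(\widetilde X-\widetilde Y)=\sqrt p\,\Pi(\widetilde G-G)Y .
\]
By \eqref{eq:rows2}, $\sqrt p\,|Yq|\le|\widetilde Yq|+\sqrt\varepsilon|q|$. This verifies the first inequality in \eqref{eq:resid} for $\widetilde X,\widetilde Y,\widetilde M$. The second follows by exchanging the factors.

Both $\|\widetilde M\|$ and $\mu$ are at most $\sqrt n\rho\le\sqrt n\,\varepsilon$. Lemma~\ref{lem:stable} therefore yields
\[
 \lambda_{\max}(\sym G)\le\lambda_{\max}(\sym\widetilde G)+\varepsilon\le\mu+C\ell\varepsilon ,
\]
where we take $C\ge2$. If $2\gamma>\mu+C\ell\varepsilon$, then $\gamma\ge\varepsilon$, and Lemma~\ref{lem:basic}(c) gives $X=Y$.
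\end{proof}

\section{Alternating Least Squares at the Small Penalty}
\label{sec:als}
Because $F_\gamma(X,Y)=F_\gamma(Y,X)$, alternating least squares iterates the single map $\cT(Y)=\arg\min_XF_\gamma(X,Y)$. The rows of $X=\cT(Y)$ solve
\begin{equation}\label{eq:update}
 \Big(\gamma I+\sum_jw_{ij}y_jy_j^\top\Big)x_i=\gamma y_i+\sum_jw_{ij}a_{ij}y_j .
\end{equation}
Agreement alone says nothing about the unobserved entries. Proposition~\ref{prop:rows} controls those as well.

\begin{theorem}[Agreement and accuracy of the limit]\label{thm:als}
Let $n$ be sufficiently large, $d\ge r\ell^8$ and $\gamma\ge C\sqrt{rd}\,\ell^{9/2}$. With probability at least $1-n^{-2}$, the following statements hold for every normalized kernel $A$, with eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$.
\begin{enumerate}
\item[(a)] From every start, the iterates of $\cT$ converge to a stationary point of $\Phi$.
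\item[(b)] From Lebesgue-almost every start, the Hessian of $\Phi$ at the limit is PSD.
\item[(c)] Every stationary point $U$ of $\Phi$ with PSD Hessian satisfies
\begin{equation}\label{eq:approx}
 \|A-UU^\top\|\le\lambda_{r+1}(A)+Cn\,(r/d)^{1/4}\ell^2 .
\end{equation}
\end{enumerate}
\end{theorem}
No matrix of rank $r$ has error below $\lambda_{r+1}(A)$. Thus, for any fixed $\delta>0$, an excess error of $\delta n$ is reached from $nr$ observations times a power of $\log n$. The iteration uses no row clipping, resampling or spectral initialization, and the kernel needs no eigengap. The proof is in Appendix~\ref{app:als}.

\section{Discussion}
The two terms in \eqref{eq:main} come from different critical points. The first is visible at the origin and does not depend on the width. The second arises when a wide factor correlates with the mask. The observed entries of $UU^\top$ then contain a large component that is absent from the full matrix. At width about $d$ this effect reaches the bound that holds for arbitrary masks, and random sampling gives no further advantage in the worst case.

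The results have three limits. First, the constants and logarithmic powers are not optimized, so the theorems do not certify a numerical penalty for a small data set. Second, the targets in Theorem~\ref{thm:lower} depend on the mask and have large diagonals. They show that \eqref{eq:main} is sharp, but they do not determine the dependence on $r$ in Corollary~\ref{cor:kernel}. Third, the proof uses the observed diagonal and unrestricted factors. It does not cover nonnegativity constraints.

\section{Conclusion}
Under random sampling with a known diagonal, the agreement threshold is determined by the smallest eigenvalue of the observed matrix, up to a remainder of order $\sqrt r\,\rho$ apart from logarithms. That remainder cannot be improved by more than logarithmic factors. For normalized kernels, a penalty that is negligible on the scale of the loss excludes all unequal critical pairs once each row has nearly linearly many observations in the width. The same penalty serves every kernel and every initialization.

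\appendices

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We construct $U\in\mathbb R^{n\times(r-1)}$ and a symmetric matrix $G$ supported on the mask such that
\begin{equation}\label{eq:goal}
 GU=0,\qquad A_0:=W\odot UU^\top-G\succ0,\qquad \lambda_{\max}(G)\ge c\sqrt r\,\ell^{-5/2},
\end{equation}
and such that the rows of $A_0$ have norm at most $C$.

This suffices. Let $v$ be a top eigenvector of $G$, let $2\gamma=\lambda_{\max}(G)$, and put
\[
 X=[U,\ tv],\qquad Y=[U,\ -tv],\qquad A=A_0-t^2\,W\odot vv^\top .
\]
For small $t>0$ we have $A=W\odot A\succ0$ and $\rho\le C$. Also $W\odot(XY^\top-A)=G$. The relations $GU=0$ and $Gv=2\gamma v$ give \eqref{eq:critical} with $X\ne Y$.

\subsection{Four sets of vertices}
Let $C_3$ be a large constant and $c_1$ a small one. Put
\[
 m=\lfloor r/(C_3p\ell^2)\rfloor,\qquad \Delta=pm,\qquad \kappa=c_1\Delta^{-1/2}\ell^{-3/2}.
\]
Then $m\le n/(C_3\ell^2)$ and $r/(2C_3\ell^2)\le\Delta\le r/(C_3\ell^2)$. For large $n$, the assumption $r\ge\ell^6$ gives $\Delta\ge\ell^3$ and $\kappa\Delta\ge2$.

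Fix disjoint sets $T,S_0,P_1,P_2$ of sizes $m$, $2m$, $\lfloor n/3\rfloor$ and $\lfloor n/3\rfloor$. For each $i\in S_0$ in turn, choose unused neighbors $i'\in P_1$ and $i''\in P_2$. Each choice fails with probability at most $e^{-d/5}$. Next reveal the entries $w_{i'i''}$. With probability at least $1-e^{-cm}$, at least $m$ of them vanish. Keep $m$ such triples, and call the three resulting sets $S,S',S''$, indexed consistently. Put $\Omega=T\cup S'\cup S''$. Apart from the entries $w_{i'i''}=0$, no off-diagonal entry in $\Omega\times\Omega$ or $S\times(S\cup T)$ has been revealed.

We use the matrix Bernstein inequality~\cite{tropp} in the following form. Let $E'$ be an $m\times m$ matrix of centered Bernoulli$(p)$ variables, either independent or symmetric with zero diagonal. For a fixed $H$ of the same symmetry type whose rows and columns have norm at most $\beta$, with probability at least $1-n^{-3}$,
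\begin{equation}\label{eq:bern}
 \|E'\odot H\|\le C\big(\beta\sqrt{p\ell}+\ell\max_{ij}|h_{ij}|\big).
\end{equation}
Let $E_T,E_S$ be the centered off-diagonal parts of $W_{TT},W_{SS}$, and let $K=\kappa(W_{ST}-p\one\one^\top)$. Taking $H=\one\one^\top$ in \eqref{eq:bern}, and using the Chernoff bound for degrees, we may assume that
\begin{equation}\label{eq:small}
 \kappa\|E_T\|,\quad \kappa\|E_S\|,\quad \|K\|,\quad \kappa\|E_T\one\|_\infty\ \le\ Cc_1/\ell\le\tfrac12 .
\end{equation}
We may also assume that all row and column sums of $W_{\Omega\Omega}$, $W_{SS}$ and $W_{ST}$ are at most $C\Delta$.

\subsection{A factor correlated with the mask}
Put $H_0=I+\kappa E_T$, $P=I-\one\one^\top/m$ and $H=PH_0P$, so that $0\preceq H\preceq2I$. Given the mask, draw independent Gaussian vectors $\xi_T\sim N(0,H)$ and $g\sim N(0,I_m)$. Set $\xi_{S'}=g-K\xi_T$ and $\xi_{S''}=-g$. Since $\one^\top\xi_T=0$,
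\begin{equation}\label{eq:kernel}
 \kappa W_{ST}\xi_T+\xi_{S'}+\xi_{S''}=0 .
\end{equation}
The covariance of $\xi\in\mathbb R^\Omega$ is
\[
 Z_0=\begin{pmatrix}H&-HK^\top&0\\-KH&I+KHK^\top&-I\\0&-I&I\end{pmatrix},\qquad \|Z_0\|\le C .
\]
We compute its masked version block by block. The $S'\times S''$ block vanishes because $w_{i'i''}=0$. The masks $W_{S'T}$ and $W_{S'S'}$ are independent of $K$ and $H$. By \eqref{eq:bern} they multiply the norms of $KH$ and $KHK^\top$ by at most $C\ell$. Both masked terms thus have norm at most $Cc_1$.

For the first block put $a=H_0\one$. Then $\|a\|_\infty\le2$ and
\[
 H-H_0=-\frac{\one a^\top+a\one^\top}m+\frac{\one^\top a}{m^2}\one\one^\top .
\]
Hence $\|W_{TT}\odot(H-H_0)\|\le6\|W_{TT}\|/m\le Cp$. Since $E_T$ equals $1-p$ on each observed pair,
\[
 W_{TT}\odot H_0=I+\kappa(1-p)\big(p\one\one^\top-pI+E_T\big).
\]
Altogether,
\begin{equation}\label{eq:spike}
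 \big\|W_{\Omega\Omega}\odot Z_0-I-\kappa p(1-p)\one_T\one_T^\top\big\|\le C(c_1+p).
\end{equation}
For large $n$, the mask events used so far hold together with probability at least $1-n^{-2}$.

Let $k=r-1$. Take the columns of $U$ to be $k$ independent copies of $\xi/\sqrt k$, extended by zero outside $\Omega$. The masked covariance theorem of Chen, Gittens and Tropp~\cite[Theorem~1.1]{cgt} concerns the sample covariance $\widehat Z$ of $k$ centered Gaussian vectors in $\mathbb R^q$, $q\ge3$, with covariance $Z_0$. For a fixed symmetric $W'$ with largest row norm $\beta$, it gives
\[
 \mathbb E\|W'\odot(\widehat Z-Z_0)\|\le
 C\Big(\beta\sqrt{\frac{\log q}k}+\frac{\|W'\|\log^2(qk)}k\Big)\|Z_0\| .
\]
For $W'=W_{\Omega\Omega}$ both $\beta^2$ and $\|W'\|$ are at most $C\Delta$, so the right side is at most $C/\sqrt{C_3}$. Choose $C_3$ large and $c_1,p$ small. Then some realization satisfies
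\[
 N:=(W\odot UU^\top)_{\Omega\Omega}=I+\kappa p(1-p)\one_T\one_T^\top+R,\qquad \|R\|\le\tfrac12 .
\]
In particular $N\succeq\frac12(I+\kappa p\one_T\one_T^\top)$. Since $\kappa p\sqrt m\le1$, the rows of $N$ have norm at most three.

\subsection{The residual matrix}
Define the symmetric matrix $G$ by
\[
 G_{S\Omega}=(\kappa W_{ST},\ I,\ I),\qquad G_{SS}=-20(I+\kappa W_{SS}),\qquad
 g_{ii}=-1\quad(i\notin\Omega\cup S).
\]
All entries not determined by these formulas and symmetry are zero. The matrix is supported on the mask, and its rows have norm at most $C$. Equation \eqref{eq:kernel} and the support of $U$ give $GU=0$.

The matrix $A_0$ is the direct sum of an identity matrix and its block on $\Omega\cup S$. For $x\in\mathbb R^\Omega$ and $y\in\mathbb R^S$ put
\[
 \alpha^2=|x|^2+\kappa p(\one_T^\top x)^2,\qquad \beta^2=|y|^2+\kappa p(\one^\top y)^2 .
\]
We have $x^\top Nx\ge\alpha^2/2$, and \eqref{eq:small} gives $-y^\top G_{SS}y\ge10\beta^2$. Since $G_{S\Omega}=\kappa p\one\one_T^\top+(K,I,I)$, we also have $|y^\top G_{S\Omega}x|\le2\alpha\beta$. The quadratic form of $A_0$ is therefore at least $\alpha^2/2-4\alpha\beta+10\beta^2$, which is positive unless $x=0$ and $y=0$.

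Finally, the compression of $G$ to the unit vectors $\one_T/\sqrt m$ and $\one_S/\sqrt m$ is
\[
 \begin{pmatrix}0&b\\b&-h\end{pmatrix},\qquad b\ge\kappa\Delta/2,\qquad h\le20(2+\kappa\Delta)\le40\kappa\Delta .
\]
The test vector $(1,1/80)$ gives $\lambda_{\max}(G)\ge\kappa\Delta/320\ge c\sqrt r\,\ell^{-5/2}$. This proves \eqref{eq:goal}.\qed

\section{Proof of Theorem~\ref{thm:als}}
\label{app:als}
We work on the event where \eqref{eq:D} and \eqref{eq:graph} hold. The constant in the theorem is chosen so that $\gamma$ exceeds both $\gamma_r(W,A)$ and $\mu$.

\subsection{Convergence and avoidance of strict saddles}
A sublevel of $F_\gamma$ bounds $X-Y$ and each diagonal entry $z_{ii}=|u_i|^2-|v_i|^2$. It is therefore bounded. Each exact block update decreases $F_\gamma$ by at least $\gamma/2$ times its squared step. For a polynomial objective with these two properties, the fixed-penalty theorem of~\cite{hu}, based on~\cite{abs}, gives convergence of the whole sequence of pairs to a critical pair. That pair has equal factors because $\gamma>\gamma_r(W,A)$. Then \eqref{eq:critical} reads $GU=0$, which proves (a).

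Part (b) follows the usual stable-manifold reasoning; see~\cite{lzt} for alternating methods. We give the argument because $\cT$ need not be invertible. By \eqref{eq:update}, $\cT$ is real analytic and its derivative at zero is multiplication by $I+M/\gamma\succ0$. Its Jacobian is thus nonsingular almost everywhere, and preimages of null sets are null.

At a fixed point $U$ let $\mathcal B=\nabla^2_{XX}F_\gamma(U,U)\succ0$. Implicit differentiation and the symmetry of $F_\gamma$ give
\[
 D\cT(U)=I-\tfrac12\mathcal B^{-1}\nabla^2\Phi(U).
\]
This operator is self-adjoint in the inner product defined by $\mathcal B$, which we use in this paragraph. If the Hessian is not PSD, it has an eigenvalue greater than one. Let $\mathcal U$ be the sum of the eigenspaces with eigenvalue of modulus greater than one, and let $\theta>1$ be the least such modulus. Choose a closed ball about $U$ on which $\|D\cT-D\cT(U)\|\le\zeta<(\theta-1)/4$. Suppose two points of the ball differ by $h_1+h_2$, with $h_1\in\mathcal U$, $h_2\perp\mathcal U$ and $|h_2|\le|h_1|$. The corresponding components for their images satisfy
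\[
 |h_1'|\ge(\theta-2\zeta)|h_1|,\qquad |h_2'|\le(1+2\zeta)|h_1|\le|h_1'| .
\]
If the points are distinct, their orbits cannot both remain in the ball. The closed set of points whose orbit remains there thus meets each translate of $\mathcal U$ at most once, and is null by Fubini's theorem. The interiors of countably many such balls cover all these fixed points. Taking iterated preimages proves (b).

\subsection{Accuracy at a second-order point}
Let $U$ be stationary and $Z=UU^\top$. The pair $(U,U)$ is critical for every penalty, so Proposition~\ref{prop:rows} applies. (If $\rho=0$, then $A=Z=0$.) Put $\delta=r^{1/4}d^{3/4}\ell^2$. The assumptions give $\varepsilon\le Cd$ and $\sqrt{\varepsilon d}\le C\delta$.

By Lemma~\ref{lem:basic}(b), $\|N\|\le Cd$. Hence $p\|\Pi U\|^2\le Cd$ by \eqref{eq:rows1}, and \eqref{eq:rows2} gives $p\|Z-\Pi Z\Pi\|\le C\delta$. Together with \eqref{eq:rows1} and \eqref{eq:schur}, this yields $\|G-p(Z-A)\|\le C\delta$.

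Let $Q$ project onto the orthogonal complement of the range of $U$. Stationarity gives $G=QGQ$. Therefore, with $\eta=C\delta/p$,
\begin{equation}\label{eq:block}
 \|G+pQAQ\|\le p\eta,\qquad \|A-Z-QAQ\|\le\eta .
\end{equation}
Put $\nu=\|QAQ\|$ and $s=\lambda_{\min}(U^\top U)$. We claim that a PSD Hessian forces
\begin{equation}\label{eq:nu}
 \nu\le s+C\eta .
\end{equation}

We may assume $\nu>\max(s,\eta)$. Let $v$ be a unit top eigenvector of $QAQ$ and put $h=Av/\nu$. Then $Qh=v$, and \eqref{eq:block} gives $|h-v|\le\eta/\nu$. Thus $|h|^2\le1+\eta^2/\nu^2\le2$. Cauchy--Schwarz for the form $A$ gives $h_i^2\le1/\nu$. Let $q$ be a unit vector for which $u=Uq$ has $|u|^2=s$. Then $u\perp v$ and $u_i^2\le z_{ii}\le C\sqrt d$.

The second derivative of $\Phi$ along $hq^\top$ is nonnegative, which means
\[
 -h^\top Gh\le\sum_{ij}w_{ij}h_i^2u_j^2+\sum_{ij}w_{ij}h_iu_ih_ju_j .
\]
The left side equals $-v^\top Gv\ge p(\nu-\eta)$. On the right substitute $W=p\one\one^\top+E$. The first part contributes $p(|h|^2s+\langle h,u\rangle^2)\le p(s+2\eta)$. The second contributes at most
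\[
 2\|E\|\Big(\sum_ih_i^4\Big)^{1/2}\Big(\sum_iu_i^4\Big)^{1/2}
 \le C\sqrt d\,\Big(\frac{\sqrt d\,s}\nu\Big)^{1/2}\le C\delta .
\]
This proves \eqref{eq:nu}.

The PSD matrices $Z$ and $QAQ$ have orthogonal ranges, so their sum has $r+1$ eigenvalues that are at least $\min(s,\nu)$. By \eqref{eq:block} and \eqref{eq:nu}, $\lambda_{r+1}(A)\ge\nu-C\eta$, while $\|A-Z\|\le\nu+\eta$. Since $\eta=Cn(r/d)^{1/4}\ell^2$, this is \eqref{eq:approx}.\qed

\end{document}
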